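\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}
\newcommand{\pa}{\mathrm{Pa}}
\newcommand{\hpa}{\widehat{\mathrm{Pa}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}

\title{\bfseries Learning Good Interventions without Edge Directions:\\ A Fourth-Root Law for Causal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

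\begin{document}
\maketitle

\begin{abstract}
We consider the problem of selecting a near-optimal intervention from a given set $\cA$ when the causal graph is known only up to Markov equivalence. For $N$ binary variables and constant in-degree $d$, prior work obtains simple regret $\widetilde O(\sqrt{N\log|\cA|/T})$ after $T\gtrsim N^3$ experiments, and it needs the direction of every edge. We show that the equivalence class alone suffices for simple regret $\widetilde O\big((N\log|\cA|)^{1/4}/\sqrt T\big)$. The guarantee holds at every horizon and assumes neither faithfulness, nor positivity, nor a minimum edge strength. We prove a matching lower bound, which holds even for adaptive learners that know the observational distribution exactly. Thus, in the worst case, $\widetilde\Theta\big(\min\{|\cA|,\sqrt{N\log|\cA|}\}/\varepsilon^2\big)$ experiments are necessary and sufficient for regret $\varepsilon$. For $T\ge N^2$, we also determine the minimax rate when only the skeleton is known. There, $\sqrt{N\log|\cA|}$ is replaced by $(N^d\log|\cA|)^{1/(d+1)}$.
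\end{abstract}

\section{Introduction}

A Causal Bayesian Network (CBN) describes how a system of random variables responds when some of them are set from the outside \cite{Pea09}. It consists of a directed acyclic graph (DAG) and, for each vertex, a mechanism that generates the variable from its parents. In the causal bandit problem of Lattimore et al.~\cite{LLR16}, the mechanisms are unknown and one variable is a reward. A learner runs $T$ experiments and then recommends an intervention from a target set $\cA$. Its simple regret is the expected shortfall of this recommendation relative to the best member of $\cA$.

Yabe et al.~\cite{YHS18} studied this problem for arbitrary target sets and general graphs of bounded in-degree. Sawarni et al.~\cite{SMSB23} then showed the benefit of experimenting outside $\cA$. They use covering interventions, each of which probes many mechanisms at once, and obtain simple regret $\widetilde O(\sqrt{N\log|\cA|/T})$ on $N$ variables for $T\gtrsim N^3$. They leave lower bounds as an open problem.

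Both works hand the DAG to the learner. However, the conditional independences in observational data determine a DAG only up to Markov equivalence \cite{VP90}, and many edges may remain undirected. The usual remedy is to orient these edges by experiment, assuming that each is strong enough to be detected. Without this assumption the remedy is expensive. Orienting an edge of strength $N^{-1/2}$ takes about $N$ samples, yet $N$ such edges can together shift the reward by a constant. It is therefore unclear whether any learner can succeed with fewer samples than there are variables.

The current work determines the number of experiments needed in this setting. For polynomially many targets it grows as $\sqrt N$, and no amount of observational data reduces it.

\subsection{Our Contributions}

We keep the model of \cite{SMSB23}, with binary, fully observed variables and unrestricted exploration, but withhold the DAG. The learner receives either the \emph{essential graph}, which represents the equivalence class, or just the undirected \emph{skeleton}. Table~\ref{tab} lists the four settings we study. In each, the regret is governed by $\sqrt{\kappa/T}$.

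\begin{table}[ht]
\centering
\begin{tabular}{cllll}
\hline
Setting & Learner knows & At most $d$ & $\kappa$ & Theorems\\
\hline
I & essential graph & in-degree & $(N\log|\cA|)^{1/2}$ & \ref{thm:main}, \ref{thm:lower}\\
II & skeleton & in-degree & $(N^d\log|\cA|)^{1/(d+1)}$ & \ref{thm:skel}, \ref{thm:lower}\\
III & skeleton & total degree & $(N\log|\cA|)^{1/2}$ & \ref{thm:skel}, \ref{thm:lower}\\
IV & essential graph & total degree & $\log|\cA|$ & \ref{thm:skel}\\
\hline
\end{tabular}
\caption{The four settings. The bound of \cite{SMSB23}, for a known DAG, corresponds to $\kappa=N\log|\cA|$.}
\label{tab}
\end{table}

\begin{itemize}
\item Our main result is a regret bound of $\widetilde O\big((N\log|\cA|)^{1/4}/\sqrt T\big)$ in Setting I, valid for every $T$. The numerator is the square root of the one in \cite{SMSB23}, although the learner knows less. The experiments are non-adaptive and do not depend on $\cA$.

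\item In Settings II--IV we obtain regret $\widetilde O(\sqrt{\kappa/T}+N/T)$. The second term is negligible for $T\ge N^2$.

\item In Settings I--III we prove the lower bound $\widetilde\Omega\big(\min\{1,\sqrt{\min\{|\cA|,\kappa\}/T}\}\big)$. Since sampling every target directly gives $\widetilde O(\sqrt{|\cA|/T})$, this identifies the minimax rate: for all $T$ in Setting I, and for $T\ge N^2$ in Settings II and III. In Setting I the hard instances share one observational distribution, so their difficulty comes from the edge directions alone.
\end{itemize}

The main algorithm does not try to orient weak edges. It estimates each mechanism, without bias, as a function of all its possible parents. These estimates depend on each other cyclically, so their product is not a probability distribution. Two ideas deal with this. First, after $O(N/m)$ mechanisms are replaced by rough estimates, all cycles are confined to blocks with at most $m$ unknown parameters (Lemma~\ref{lem:blocks}). Second, a block can be normalized without introducing bias, after which errors barely accumulate from block to block (Lemmas~\ref{lem:norm} and~\ref{lem:chain}). Balancing $N/m$ against $m\log|\cA|$ gives the rate.

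Our results concern the number of experiments. As in \cite{SMSB23}, the estimators are sums over assignments, and we make no claim about running time.

\subsection{Additional Related Work}

The closest model is that of Lu et al.~\cite{LMT21}, whose learner also receives the essential graph and the observational distribution. They bound cumulative regret for atomic interventions and a reward with one parent, under a minimum edge strength that they show to be necessary in their model. Feng et al.~\cite{FXC23} treat non-atomic interventions on unknown graphs, mainly for generalized linear mechanisms. Shahverdikondori et al.~\cite{SEK25} show that identifying the parents of the reward can conflict with minimizing regret. Park and Lee \cite{PL26} study which interventions can be optimal given an equivalence class.

A separate literature counts the interventions needed to orient an essential graph \cite{HB14,SKDV15,CSB22}, and Greenewald et al.~\cite{GKS19} give finite-sample results for trees. Clique separators are used in \cite{CSB22} to choose interventions. We use them to choose which mechanisms to approximate. Covering interventions are due to Acharya et al.~\cite{ABDK18}.

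Several standard ideas enter the proofs. Lemma~\ref{lem:var} uses the expansion into error terms from \cite{SMSB23}, with the orthogonality of Hoeffding's decomposition \cite{Hoe48}. The normalization imitates rejection sampling. Section~\ref{sec:skel} uses a one-step bias correction, with a trade-off familiar from the estimation of sparse linear functionals \cite{CCT17}. The lower bound averages information over orthogonal alternatives, as in \cite{ACT20}, and one of its gadgets is modeled on Kelly's poset \cite{Kel81}.

\section{Notation and Preliminaries}

Let $\cG$ be a DAG on $\cV=\{1,\dots,N\}$ with in-degree at most $d$, and let $\pa(i)$ be the parents of $i$. Variable $V_i$ takes values in $\{-1,1\}$, and $V_N$ is the reward. The numbering need not be topological. For $z\in\{-1,1\}^N$ and $R\subseteq\cV$, write $z_R$ for the restriction of $z$ to $R$, and $z^R=\prod_{j\in R}z_j$. The mechanism of $i$ is $p_i(b\mid z)$, the probability that $V_i=b$ when its parents are set to $z_{\pa(i)}$. Mechanisms are arbitrary.

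An intervention is a vector $A\in\{-1,1,*\}^N$, and vertex $i$ is \emph{free} if $A_i=*$. It induces the distribution
\[
P_A(z)=\prod_{i:A_i\ne *}\ind[z_i=A_i]\prod_{i:A_i=*}p_i(z_i\mid z)
\]
and the expected reward $\mu(A)=P_A[V_N=1]$. In each of $T$ rounds the learner picks any intervention and sees one sample of all the variables. It then outputs $A_T\in\cA$, and its simple regret is
\[
R_T=\max_{A\in\cA}\mu(A)-\E[\mu(A_T)].
\]
We assume $N,T,|\cA|\ge2$ and note that $|\cA|\le3^N$. Put
\[
L=\log(NT),\qquad \ell=\lceil 8\log(|\cA|T)\rceil=O(L\log|\cA|).
\]
Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $d$. A tilde also hides powers of $L$.

A \emph{v-structure} is a pair of edges $j\to i\leftarrow k$ with $j,k$ non-adjacent. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures \cite{VP90}. The essential graph directs those edges on which all members of the class agree. Let $H$ be the graph on $\cV$ formed by its undirected edges.

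\begin{lemma}[\cite{AMP97}]\label{lem:ess}
\textup{(i)} A closed walk in the skeleton that never traverses a directed edge of the essential graph backwards uses only edges of $H$. \textup{(ii)} $H$ is chordal. \textup{(iii)} If a member of the class orients two edges of $H$ as $j\to i\leftarrow k$, then $j$ and $k$ are adjacent in $H$.
\end{lemma}

Part (iii) follows from (i), because the edges of a v-structure are directed in the essential graph. Every clique consists of a vertex and some of its parents in $\cG$. Hence, there are at most $2^dN$ nonempty cliques, each with at most $d+1$ vertices.

\section{Finding a Near-Optimal Intervention from the Essential Graph}\label{sec:main}

Every subgraph of $\cG$ has a sink, whose degree in that subgraph is at most $d$. Hence, the skeleton can be properly colored with $d+1$ colors by the greedy method. We use the following form of covering.

\begin{definition}[Sweep]
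Draw $W$ uniformly from $\{-1,1\}^N$. For each color, perform the intervention that leaves this color free and sets every other vertex $j$ to $W_j$. Let $Y_i$ be the value of $V_i$ in the round in which $i$ is free. These $d+1$ rounds form a \emph{sweep}, with outcome $(W,Y)$.
\end{definition}

Given $W$, the responses $Y_i$ are independent and $Y_i\sim p_i(\cdot\mid W)$. Our algorithms perform $2n$ independent sweeps, where $n=\lfloor T/(2d+2)\rfloor$. The first $n$ give a rough model that may miss edges but contains no false ones.

\begin{lemma}\label{lem:pilot}
Suppose $T\ge C_1L$ for a large constant $C_1$. From $n$ sweeps, a procedure \textsc{Pilot} computes sets $\hpa(i)$ and strictly positive mechanisms $q_i(\cdot\mid z)$ that depend only on $z_{\hpa(i)}$. For a known $\lambda=O(L/T)$ with $\lambda\le1/8$, the following holds with probability at least $1-1/T$. For all $i$ and $z$,
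\[
\hpa(i)\subseteq\pa(i),\qquad \sum_b\frac{(p_i(b\mid z)-q_i(b\mid z))^2}{q_i(b\mid z)}\le\lambda,\qquad p_i(\cdot\mid z)\le 9\,q_i(\cdot\mid z).
\]
\end{lemma}

The proof is in Appendix~\ref{app}. We call $j\to i$ a \emph{detected} edge if $j\in\hpa(i)$. Let $\bG$ be the set of DAGs in the equivalence class that contain all detected edges. For a large constant $C_2$, set
\[
m=\sqrt{N/\log|\cA|},\qquad n_0=\lceil C_2(mL+N\lambda)\rceil,\qquad r=\lceil\log_2(8N)\rceil .
\]
The estimator is built in three steps.

\paragraph{Forming blocks.} Let $\cR_i$ be the family of all sets $R_1\cup R_2$, where $R_1$ is a set of vertices with directed edges into $i$ in the essential graph, and $R_2$ is a possibly empty clique of neighbors of $i$ in $H$. By Lemma~\ref{lem:ess}(iii), $\cR_i$ contains every subset of $\pa(i)$. Give $i$ the weight $D_i=|\cR_i|$. Counting cliques yields
\[
D:=\sum_iD_i\le(d+1)4^dN.
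\]
Choose a set $S$ of $O(N/m)$ vertices such that every component of $H-S$ has weight at most $m$ (Lemma~\ref{lem:sep}).

Next define a directed graph $\cD$. The edges into a vertex of $S$ are its detected edges. For $i\notin S$, we include $j\to i$ whenever some member of $\bG$ contains it. The strongly connected components of $\cD$, called \emph{blocks}, are listed in a topological order $B_1,\dots,B_s$.

\paragraph{Estimating mechanisms.} A \emph{batch} consists of $n_0$ sweeps $(W^{(t)},Y^{(t)})$. For $i\notin S$, let $\psi(z)$ be the vector of monomials $z^R$, where $R$ ranges over the members of $\cR_i$ that avoid $\hpa(i)$ and consist of in-neighbors of $i$ in $\cD$. We use the least squares estimate
\begin{equation}\label{eq:ols}
\widehat p_i(b\mid z)=\psi(z)^\top\Gamma^{-1}\sum_t\psi(W^{(t)})\,\ind[Y^{(t)}_i=b],\qquad \Gamma=\sum_t\psi(W^{(t)})\psi(W^{(t)})^\top .
\end{equation}
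Both sums run over the sweeps of the batch in which $W^{(t)}$ agrees with $z$ on $\hpa(i)$. The estimate may be negative.

\paragraph{Combining the estimates.} Fix $A\in\cA$ and put
\[
k_i(z)=\begin{cases}\ind[z_i=A_i]&\text{if $i$ is not free},\\ q_i(z_i\mid z)&\text{if $i$ is free and } i\in S,\\ p_i(z_i\mid z)&\text{if $i$ is free and } i\notin S.\end{cases}
\]
Define $\widehat k_i$ in the same way, with $\widehat p_i$ in place of $p_i$. It depends only on $z_i$ and on the in-neighbors of $i$ in $\cD$. Consider a block $B$ and an assignment $u$ to the earlier blocks. For $x\in\{-1,1\}^B$, let
\[
\widehat\Phi(x)=\prod_{i\in B}\widehat k_i(u,x),\qquad \widehat Z=\sum_x\widehat\Phi(x).
\]
From $r$ batches we get copies $(\widehat\Phi_j,\widehat Z_j)$, $j=1,\dots,r$. With $\Pi_0=1$ and $\Pi_j=\Pi_{j-1}(1-\widehat Z_j)$, define
\begin{equation}\label{eq:norm}
\widetilde\Phi_B(x\mid u)=\sum_{j=1}^r\Pi_{j-1}\widehat\Phi_j(x)+\Pi_r\,2^{-|B|}.
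\end{equation}
All blocks use the same $r$ batches, and the resulting reward estimate is
\begin{equation}\label{eq:est}
\widetilde\mu(A)=\sum_{z:\,z_N=1}\ \prod_{t=1}^s\widetilde\Phi_{B_t}\big(z_{B_t}\mid z_{B_1\cup\dots\cup B_{t-1}}\big).
\end{equation}

Algorithm~\ref{alg} aggregates independent copies of \eqref{eq:est} by their \emph{median of means}: it splits them into $\ell$ equal parts, discards any remainder, and takes the median of the $\ell$ averages. If some step is undefined, the algorithm returns an arbitrary target.

\begin{algorithm}[ht]
\caption{Covering with an Essential Graph}\label{alg}
\textbf{Input:} Essential graph, target set $\cA$, and horizon $T$.
\begin{algorithmic}[1]
\STATE Perform $2n$ sweeps and run \textsc{Pilot} on the first $n$.
\STATE Compute the set $S$ and the blocks.
\STATE Divide the last $n$ sweeps into $\lfloor n/(rn_0)\rfloor$ groups of $r$ batches.
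\FOR{each $A\in\cA$}
\STATE Compute \eqref{eq:est} from each group, and let $\widehat\mu(A)$ be the median of means of these values.
\ENDFOR
\RETURN $\argmax_{A\in\cA}\widehat\mu(A)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider any CBN on $N$ binary variables with in-degree at most $d$, any target set $\cA$, and any horizon $T$. Given only the essential graph, Algorithm~\ref{alg} has simple regret
\[
R_T=O\left(\frac{(N\log|\cA|)^{1/4}}{\sqrt T}\,\log^{3/2}(NT)\right).
\]
\end{theorem}

\subsection{Regret Analysis}

We use two standard concentration bounds.

\begin{lemma}\label{lem:conc}
\textup{(i)} Take $k\ge\ell$ independent variables with a common mean and variances at most $v$. Their median of means is within $\sqrt{8v\ell/k}$ of that mean with probability at least $1-e^{-\ell/8}$.

\textup{(ii) (\cite{Tro12})} Let $\Gamma$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $a$, with $\E\Gamma\succeq\gamma I$. Then $\Gamma\succeq\frac\gamma2I$ with probability at least $1-ke^{-\gamma/(8a)}$.
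\end{lemma}

Part (i) follows from Chebyshev's inequality for each average and Hoeffding's inequality for the number of inaccurate averages.

Throughout this subsection we fix an output of \textsc{Pilot} that satisfies Lemma~\ref{lem:pilot}. In particular, $\cG\in\bG$. We first show that the blocks are small.

\begin{lemma}\label{lem:sep}
There is a set $S$ with $|S|\le(d+1)D/m$ such that every component of $H-S$ has weight at most $m$.
\end{lemma}
\begin{proof}
Being chordal, $H$ has a rooted tree decomposition whose bags are cliques. For a tree node $t$, let $U_t$ be the set of vertices, not yet discarded, that occur in the subtree of $t$. While some $U_t$ has weight above $m$, take a deepest such $t$, add its bag to $S$, and discard $U_t$. There are at most $D/m$ steps, and each adds at most $d+1$ vertices.

A vertex of $U_t$ outside the bag of $t$ occurs in the subtree of just one child $t'$, and all its neighbors occur there too. By induction on the steps, its component in $H-S$ lies within $U_{t'}$, which has weight at most $m$. The vertices that are never discarded also have total weight at most $m$.
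\end{proof}

\begin{lemma}\label{lem:blocks}
Let $\cD$ be defined from an arbitrary set $S\subseteq\cV$. For every block $B$, the set $B\setminus S$ lies in a single component of $H-S$.
\end{lemma}
\begin{proof}
Every edge of $\cD$ belongs to a member of $\bG$. An edge inside a block lies on a closed walk of $\cD$, so it is an edge of $H$ by Lemma~\ref{lem:ess}(i). Call an oriented edge of $H$ \emph{fixed} if all members of $\bG$ contain it.

Consider a path $y\to v_1\to\dots\to v_k\to x$ of $\cD$ inside $B$, with $x,y\notin S$ and $v_1,\dots,v_k\in S$. It suffices to show that $x$ and $y$ are adjacent in $H$. This is immediate if $k=0$.

Otherwise, the edges of the path that enter $v_1,\dots,v_k$ are detected, and hence fixed. Suppose that $y\to v_t$ is fixed, as is true for $t=1$. By Claim~\ref{cl:chord} (proved below), the next vertex of the path is adjacent to $y$ in $H$. If this vertex is $v_{t+1}$, then acyclicity makes $y\to v_{t+1}$ fixed. Induction carries us to $x$.
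\end{proof}

\begin{claim}\label{cl:chord}
If $y\to v$ is fixed and $v\to x$ is an edge of $\cD$ inside a block, then $x$ is adjacent to $y$ in $H$.
\end{claim}
\begin{proof}
All adjacencies in this proof refer to $H$. We have $x\ne y$, since no member of $\bG$ contains $v\to y$. Suppose that $x$ is not adjacent to $y$. Delete $y$ and its neighbors from $H$, and let $X$ be the component of $x$ in what remains. The block contains a path from $x$ back to $v\notin X$. Hence, some $\cG'\in\bG$ orients an edge of $H$ as $u\to h$ with $u\in X$ and $h\notin X$.

The vertex $h$ is a neighbor of $y$ and $u$ is not, so Lemma~\ref{lem:ess}(iii) gives $h\to y$ in $\cG'$. Take a shortest path $v,u_1,\dots,u_k=u$ within $X\cup\{v\}$. In the sequence $y,v,u_1,\dots,u_k$, vertices two steps apart are non-adjacent. Starting from $y\to v$, Lemma~\ref{lem:ess}(iii) therefore orients every edge of the sequence forwards. Thus $\cG'$ contains the closed directed walk $y\to v\to\dots\to u\to h\to y$, a contradiction.
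\end{proof}

For $i\notin S$ put $\alpha_i=2^{d+3}D_i/n_0$, and let $\alpha_B=\sum_{i\in B\setminus S}\alpha_i$. By Lemmas~\ref{lem:sep} and~\ref{lem:blocks}, a large enough $C_2$ ensures that
\begin{equation}\label{eq:alpha}
\alpha_B\le\frac18\ \text{ for every block},\qquad 256\,\lambda\sum_B\alpha_B\le1 .
\end{equation}

\begin{lemma}\label{lem:ols}
With probability at least $1-1/T$, the vectors $W$ of the last $n$ sweeps are such that, conditionally on them, for every batch, every $i\notin S$ and all $b,z$,
\[
\E\,\widehat p_i(b\mid z)=p_i(b\mid z),\qquad \Var\widehat p_i(b\mid z)\le\frac{\alpha_i}2\big(p_i(b\mid z)+4\lambda\big).
\]
\end{lemma}
\begin{proof}
The monomials in $\psi$ are orthonormal and independent of $W_{\hpa(i)}$, so $\E\Gamma\succeq2^{-d}n_0I$. Also, $\|\psi\|^2\le D_i\le m$. Apply Lemma~\ref{lem:conc}(ii) to every batch, every vertex $i\notin S$, and every assignment to $\hpa(i)$. All these matrices satisfy $\Gamma\succeq2^{-d-1}n_0I$, except with probability $T2^dD\exp(-n_0/(2^{d+3}m))\le1/T$.

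Once the coordinates in $\hpa(i)$ are fixed, $p_i(b\mid\cdot)$ is a linear combination of the entries of $\psi$. Hence, \eqref{eq:ols} is unbiased. It is a weighted sum of independent indicators, and its squared weights add up to $\psi(z)^\top\Gamma^{-1}\psi(z)\le\alpha_i/4$.

Lemma~\ref{lem:pilot} gives $|\sqrt{p_i}-\sqrt{q_i}|\le\sqrt\lambda$ pointwise, and $q_i$ is the same at $z$ and at each $W^{(t)}$ used in \eqref{eq:ols}. So each indicator has variance at most
\[
p_i(b\mid W^{(t)})\le\big(\sqrt{p_i(b\mid z)}+2\sqrt\lambda\big)^2\le2p_i(b\mid z)+8\lambda. \qedhere
\]
\end{proof}

From now on we also condition on such vectors $W$. The random functions $\widehat p_i$ are then independent across vertices and batches.

Fix $A$, a block $B$, and an assignment $u$ to the earlier blocks. Let $\Phi(x)=\prod_{i\in B}k_i(u,x)$, which is well defined because $\cG\in\bG$. Each $k_i$ depends only on $i$ and its parents in $\cG$, and sums to one over the value of $i$. Summing in reverse topological order of $\cG$ shows that $\Phi$ is a probability distribution. For a signed measure $\nu$ on $\{-1,1\}^B$, write $\nu[g]=\sum_x\nu(x)g(x)$.

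\begin{lemma}\label{lem:var}
There is a deterministic measure $\nu\ge0$ of total mass at most $16\lambda\alpha_B$ such that, for every function $g$,
\[
\E\,\widehat\Phi[g]=\Phi[g],\qquad \Var\widehat\Phi[g]\le2\alpha_B\,\Phi[g^2]+\nu[g^2].
\]
\end{lemma}
\begin{proof}
Let $J$ be the set of free vertices in $B\setminus S$, and let $\Delta_i=\widehat k_i-k_i$. Multiplying out,
\[
\widehat\Phi[g]-\Phi[g]=\sum_{\emptyset\ne U\subseteq J}X_U,\qquad X_U=\sum_xg(x)\prod_{i\in U}\Delta_i\prod_{i\in B\setminus U}k_i .
\]
The functions $\Delta_i$ are independent and centered. Hence, the $X_U$ are centered and pairwise uncorrelated. Summing in reverse topological order gives $\sum_x\prod_{i\in B\setminus U}k_i=2^{|U|}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:ols},
\[
\E X_U^2\le2^{|U|}\sum_xg(x)^2\prod_{i\in U}\E\Delta_i^2\prod_{i\in B\setminus U}k_i\le\sum_xg(x)^2\prod_{i\in U}\alpha_i(k_i+4\lambda)\prod_{i\in B\setminus U}k_i .
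\]
Adding over $U$ yields $\Var\widehat\Phi[g]\le(\Psi_\lambda-\Phi)[g^2]$, where
\[
\Psi_\lambda=\prod_{i\in J}\big(k_i+\alpha_i(k_i+4\lambda)\big)\prod_{i\in B\setminus J}k_i .
\]
We have $\Psi_0-\Phi\le(e^{\alpha_B}-1)\Phi\le2\alpha_B\Phi$. Set $\nu=\Psi_\lambda-\Psi_0\ge0$. Summing once more in reverse topological order, and using $\lambda\le1/8$, its mass is
\[
\prod_{i\in J}(1+\alpha_i+8\lambda\alpha_i)-\prod_{i\in J}(1+\alpha_i)\le8\lambda\alpha_Be^{2\alpha_B}\le16\lambda\alpha_B. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:norm}
Write $\widetilde\Phi=\widetilde\Phi_B(\cdot\mid u)$. There is a deterministic measure $\nu'\ge0$ of mass at most $\beta_B:=64\lambda\alpha_B+\frac1{4N}$ such that, for every function $f$,
\[
\E\,\widetilde\Phi[f]=\Phi[f],\qquad \E\big(\widetilde\Phi[f]\big)^2\le\Phi[f^2]+\nu'\big[(f-\Phi[f])^2\big].
\]
\end{lemma}
\begin{proof}
Since $\Pi_{j-1}\widehat Z_j=\Pi_{j-1}-\Pi_j$, the total mass of \eqref{eq:norm} telescopes to one. Put $g=f-\Phi[f]$, and let $\upsilon$ be the uniform distribution on $\{-1,1\}^B$. Then
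\[
\widetilde\Phi[f]-\Phi[f]=\widetilde\Phi[g]=\sum_{j=1}^r\Pi_{j-1}\widehat\Phi_j[g]+\Pi_r\,\upsilon[g].
\]
Lemma~\ref{lem:var}, applied to the constant function, gives $\E\widehat Z_j=1$ and $\Var\widehat Z_j\le4\alpha_B\le1/2$. Thus $\E\Pi_r=0$ and $\E\Pi_j^2\le2^{-j}$.

Each $\widehat\Phi_j[g]$ is centered and independent of the earlier batches, so the terms of the sum over $j$ are martingale differences. It follows that $\E\widetilde\Phi[g]=0$ and
\[
\E\big(\widetilde\Phi[g]\big)^2\le2\sum_{j=1}^r2^{1-j}\Var\widehat\Phi[g]+2^{1-r}\upsilon[g^2]\le8\alpha_B\Phi[g^2]+\nu'[g^2],
\]
where $\nu'=4\nu+2^{1-r}\upsilon$. Finally, $8\alpha_B\le1$ and $\Phi[f]^2+\Phi[g^2]=\Phi[f^2]$.
\end{proof}

The coefficient of $\Phi[f^2]$ in Lemma~\ref{lem:norm} is exactly one. This is what allows us to compose many blocks. Define
\[
\mu^\circ(A)=\sum_{z:\,z_N=1}\prod_ik_i(z),
\]
the expected reward when the mechanisms in $S$ are replaced by their pilot estimates.

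\begin{lemma}\label{lem:chain}
We have $\E\widetilde\mu(A)=\mu^\circ(A)$ and $\E\widetilde\mu(A)^2\le e^2$. Moreover, $|\mu(A)-\mu^\circ(A)|\le\sqrt{|S|\lambda}$.
\end{lemma}
\begin{proof}
Let $F_s(z)=\ind[z_N=1]$ and $F_{t-1}(u)=\sum_x\widetilde\Phi_{B_t}(x\mid u)F_t(u,x)$, so that $F_0=\widetilde\mu(A)$. The function $F_t$ uses only responses of vertices in blocks after $B_t$. It is therefore independent of $\widetilde\Phi_{B_t}$, and backward induction gives $\E F_0=\mu^\circ(A)$.

Let $M_t$ be the largest second moment of a value of $F_t$. Apply Lemma~\ref{lem:norm} conditionally on $f=F_t(u,\cdot)$. We have $\E\Phi[f^2]\le M_t$, and $\E(f(x)-\Phi[f])^2\le4M_t$ for every $x$. Hence $M_{t-1}\le(1+4\beta_{B_t})M_t$. There are at most $N$ blocks, so \eqref{eq:alpha} gives
\[
M_0\le\exp\Big(4\sum_B\beta_B\Big)\le e^2.
\]

The distributions $P_A$ and $\prod_ik_i$ both factorize over $\cG$, and their mechanisms differ only in $S$. The KL divergence is at most the $\chi^2$ divergence. By the chain rule and Lemma~\ref{lem:pilot}, $\KL(P_A\,\|\,\prod_ik_i)\le|S|\lambda$. Pinsker's inequality gives the last assertion.
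\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\varepsilon^2=L^3\sqrt{N\log|\cA|}/T$. Since $R_T\le1$, we may assume that $\varepsilon$ is below a small constant, and then $T\ge C_1L$. The events of Lemmas~\ref{lem:pilot} and~\ref{lem:ols} hold with probability at least $1-2/T$. Our choice of parameters gives
\[
|S|\lambda=O\Big(\frac{NL}{mT}\Big)=O(\varepsilon^2),\qquad \frac{rn_0\ell}{n}=O\Big(\frac{L^3m\log|\cA|}T+\frac{L^3N\log|\cA|}{T^2}\Big)=O(\varepsilon^2+\varepsilon^4).
\]
In particular, there are at least $\ell$ groups. Apply Lemmas~\ref{lem:chain} and~\ref{lem:conc}(i), with a union bound over $\cA$. With probability at least $1-3/T$, all $A\in\cA$ satisfy $|\widehat\mu(A)-\mu(A)|=O(\varepsilon)$. On this event the returned target is within $O(\varepsilon)$ of the optimum. Therefore, $R_T=O(\varepsilon)+3/T=O(\varepsilon)$. \qed

\section{Algorithm for a Known Skeleton}\label{sec:skel}

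Without the v-structures, Lemma~\ref{lem:blocks} is unavailable. We instead correct the pilot model to first order. The same method handles essential graphs of bounded total degree.

Let $Q_A$ and $\mu_Q(A)$ be the distribution and the expected reward under $A$ in the pilot model $(q_i)_i$. Define
\[
\phi_i(b\mid z)=\frac{\ind[b=1]-q_i(1\mid z)}{\sqrt{q_i(1\mid z)\,q_i(-1\mid z)}},\qquad c_{i,R}=\E_{z\sim Q_A}\big[\ind[z_N=1]\,z^R\,\phi_i(z_i\mid z)\big].
\]
Here $i$ is free under $A$, and $R$ is a set of at most $d$ neighbors of $i$. With $\kappa$ as in Table~\ref{tab}, we \emph{keep} the pair $(i,R)$
\begin{itemize}
\item in Setting II, if $c_{i,R}^2\le1/\kappa$ and $i$ has at most $N/\kappa$ neighbors;
\item in Setting III, if $c_{i,R}^2\le1/\kappa$;
\item in Setting IV, if $R$ consists of parents of $i$ in some member of $\bG$.
\end{itemize}
Let $h_i(z)=\sum_{R:\,(i,R)\text{ kept}}c_{i,R}\,z^R$. Each of the last $n$ sweeps yields the estimate
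\begin{equation}\label{eq:onestep}
X(A)=\mu_Q(A)+\sum_{i\text{ free}}h_i(W)\,\phi_i(Y_i\mid W).
\end{equation}
The algorithm returns the target for which these $n$ values have the largest median of means.

\begin{theorem}\label{thm:skel}
In Settings II, III and IV, this algorithm has simple regret
\[
R_T=O\left(\sqrt{\frac{\kappa\log(NT)}T}+\frac{N\log(NT)}T\right).
\]
\end{theorem}

\subsection{Regret Analysis for Skeletons}

Again fix a pilot that satisfies Lemma~\ref{lem:pilot}, and assume $N\lambda\le1$. Let $\theta_i(z)$ be the mean of $\phi_i(\cdot\mid z)$ under $p_i(\cdot\mid z)$. Direct calculation gives
\begin{equation}\label{eq:ratio}
p_i(b\mid z)=q_i(b\mid z)\big(1+\theta_i(z)\phi_i(b\mid z)\big),
\end{equation}
and shows that $\theta_i(z)^2$ equals the $\chi^2$ divergence in Lemma~\ref{lem:pilot}. Thus $\theta_i^2\le\lambda$. Under $q_i$, the variable $\phi_i$ has mean zero and variance one. Under $p_i$, its second moment is at most $9$.

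Call $(i,R)$ \emph{true} if $R\subseteq\pa(i)$. We can expand $\theta_i(z)=\sum_R\theta_{i,R}z^R$, where $|\theta_{i,R}|\le\sqrt\lambda$ and only true pairs have nonzero coefficients.

\begin{lemma}\label{lem:keep}
\textup{(i)} $\sum_{\mathrm{true}}c_{i,R}^2\le2^d$. \textup{(ii)} All but $O(\kappa)$ true pairs are kept. \textup{(iii)} $\sum_{\mathrm{kept}}c_{i,R}^2=O(\kappa/\log|\cA|)$.
\end{lemma}
\begin{proof}
Choose one set $R_i$ for each of some free vertices $i$. Suppose that the detected edges, together with the edges from each $R_i$ to $i$, form a DAG. Along a topological order of this DAG, the functions $z^{R_i}\phi_i(z_i\mid z)$ are martingale differences of unit variance under $Q_A$. They are therefore orthonormal, and Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_ic_{i,R_i}^2\le1 .
\end{equation}
Choosing $R_i\subseteq\pa(i)$ to maximize $c_{i,R_i}^2$ proves (i).

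By (i), at most $2^d\kappa$ true pairs have $c_{i,R}^2>1/\kappa$. The degrees sum to at most $2dN$, so at most $2d\kappa$ vertices have more than $N/\kappa$ neighbors. In Setting IV every true pair is kept, because $\cG\in\bG$. This proves (ii).

We turn to (iii). In Setting II the number of kept pairs is at most
\[
\sum_{i:\deg i\le N/\kappa}(\deg i+1)^d\le(2d+1)N\,(N/\kappa+1)^{d-1}.
\]
As $\kappa=O(N)$, the sum in (iii) is $O(N^d/\kappa^d)=O(\kappa/\log|\cA|)$. In Setting III it is at most $2^dN/\kappa=2^d\kappa/\log|\cA|$.

In Setting IV, fix a color class $I$ and choose one kept set $R_i$ for each free $i\in I$. By Lemma~\ref{lem:blocks} with $S=\cV\setminus I$, a cycle formed by the chosen and the detected edges contains at most one vertex of $I$. It would then lie in a single member of $\bG$, which is impossible. So \eqref{eq:bessel} applies to each color, and the sum in (iii) is at most $(d+1)2^d$.
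\end{proof}

\begin{lemma}\label{lem:onestep}
We have $|\E X(A)-\mu(A)|=O(\sqrt{\kappa\lambda}+N\lambda)$ and $\Var X(A)=O(\kappa/\log|\cA|)$.
\end{lemma}
\begin{proof}
Order the free vertices topologically in $\cG$. Put $\xi_i=\theta_i(z)\phi_i(z_i\mid z)$, and let $\Lambda_i$ be the product of $1+\xi_j$ over the free vertices $j$ before $i$. By \eqref{eq:ratio},
\[
\frac{dP_A}{dQ_A}=\prod_i(1+\xi_i)=1+\sum_i\xi_i+\sum_i\xi_i(\Lambda_i-1).
\]
Under $Q_A$, the $\xi_i$ are martingale differences with conditional variance at most $\lambda$. The last sum therefore has second moment at most $N\lambda((1+\lambda)^N-1)\le2(N\lambda)^2$. Hence,
\[
\mu(A)=\mu_Q(A)+\sum_{\mathrm{true}}c_{i,R}\theta_{i,R}+O(N\lambda).
\]
Since $W$ is uniform, $\E X(A)=\mu_Q(A)+\sum_{\mathrm{kept}}c_{i,R}\theta_{i,R}$. By Cauchy--Schwarz and Lemma~\ref{lem:keep}(i)--(ii), the true pairs that are not kept contribute $O(\sqrt{\kappa\lambda})$.

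Given $W$, the summands of \eqref{eq:onestep} are independent. Thus,
\[
\Var X(A)\le9\sum_i\E h_i(W)^2+\E\Big(\sum_i\theta_i(W)h_i(W)\Big)^2\le(9+N\lambda)\sum_{\mathrm{kept}}c_{i,R}^2,
\]
and Lemma~\ref{lem:keep}(iii) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:skel}}

We may assume that $NL/T$ is below a small constant. Then $T\ge C_1L$, $N\lambda\le1$, and $n\ge\ell$. Combine Lemmas~\ref{lem:pilot}, \ref{lem:onestep} and~\ref{lem:conc}(i). With probability at least $1-2/T$, the reward of every target is estimated within
\[
O\left(\sqrt{\kappa\lambda}+N\lambda+\sqrt{\frac{\kappa\,\ell}{n\log|\cA|}}\right)=O\left(\sqrt{\frac{\kappa L}T}+\frac{NL}T\right).
\]
The regret is at most twice this quantity plus $2/T$. \qed

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Consider Setting I or II with $d\ge2$, or Setting III with $d\ge4$. Let $N$ and $K\le3^N$ exceed a large constant, and let $\kappa$ be the entry of Table~\ref{tab} with $K$ in place of $|\cA|$. For every $T$ there is an input, with $N$ vertices and at most $K$ targets, such that every algorithm, adaptive or not, has simple regret
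\[
R_T=\Omega\left(\min\left\{1,\sqrt{\frac{\min\{K,\kappa\}}{T\log N}}\right\}\right)
\]
on some CBN consistent with the input. In Setting I this holds even if the input includes the observational distribution, which may be taken strictly positive and faithful.
\end{theorem}

The hard instances are assembled from small networks that are difficult to tell apart. For $a,\omega\in\F_2^b$, write $\chi_a(\omega)=(-1)^{\langle a,\omega\rangle}$. In this section $m$ denotes $2^b$.

\begin{definition}[Gadget]
A \emph{gadget} of order $m=2^b$ and strength $w\le1/4$ is a family of CBNs on a common vertex set with a distinguished output vertex. It contains a reference CBN and one CBN for each \emph{type} $\omega\in\F_2^b$, and it satisfies the following.
\begin{itemize}
\item[\textup{(G1)}] There is a set $\Sigma\subseteq\F_2^b\setminus\{0\}$ with $|\Sigma|\ge m/2$, and for each $a\in\Sigma$ an intervention $I_a$, such that in type $\omega$ the output has mean $w\chi_a(\omega)$ under $I_a$.
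\item[\textup{(G2)}] In every type and under every intervention, the probability of each outcome is between $1-w$ and $(1-w)^{-1}$ times its reference probability.
\end{itemize}
\end{definition}

Take $k$ groups of $m$ gadgets each. Put $M=km$ and $w=c_0/\sqrt{\max\{T,M\}}$, where $c_0$ is a small absolute constant. The reward is the majority of the $M$ outputs and one extra fair coin. We compute it by a circuit of $O(M)$ deterministic gates with fan-in and fan-out at most two (see \cite{Weg87}), whose gates are vertices of the CBN. A target is a tuple $(a_1,\dots,a_k)\in\Sigma^k$, and it applies $I_{a_g}$ to every gadget of group $g$.

The instance is drawn at random. Each group $g$ gets an independent uniform $s_g\in\Sigma$. Its gadgets then get independent types, uniform on the hyperplane $s_g^\perp$. Under the target $(s_1,\dots,s_k)$, all outputs have mean $w$. As we average over instances, it suffices to consider deterministic algorithms.

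\subsection{Analysis of the Construction}

\begin{lemma}\label{lem:info}
For every algorithm and every group $g$, the returned target has $a_g=s_g$ with probability at most $2/m+1/4$.
\end{lemma}
\begin{proof}
Condition on the types in all other groups. Let $\prob_s$ be the law of the transcript when $s_g=s$. Let $\prob_0$ be its law when the types in group $g$ are instead independent and uniform on $\F_2^b$.

The likelihood of a transcript is a product with one factor per gadget, times a factor that does not involve the types. Hence, under $\prob_0$ the types remain independent given the transcript. Let $\pi_j(\omega)$ be $m$ times the posterior probability that gadget $j$ has type $\omega$, and let $\avg$ denote the average over $\omega\in\F_2^b$. The uniform law on $s^\perp$ has density $1+\chi_s$, so
\[
\frac{d\prob_s}{d\prob_0}=\prod_{j=1}^m(1+x_{j,s}),\qquad x_{j,s}=\avg(\pi_j\chi_s).
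\]
We have $\E_0x_{j,s}=0$ and $-\log(1+x)\le-x+x^2/(1+x)$. Therefore,
\[
\KL(\prob_0\|\prob_s)\le\sum_j\E_0\frac{x_{j,s}^2}{1+x_{j,s}} .
\]
The number $1+x_{j,s}$ is the average of $\pi_j$ over $s^\perp$. Jensen's inequality gives $(1+x_{j,s})^{-1}\le2\avg(1/\pi_j)$, and also $\avg(1/\pi_j)\ge1$. Parseval's identity gives $\sum_{s\ne0}x_{j,s}^2=\avg(\pi_j^2)-1$. Consequently,
\begin{equation}\label{eq:kl}
\sum_{s\in\Sigma}\KL(\prob_0\|\prob_s)\le2\sum_{j=1}^m\Big(\E_0\big[\avg(\pi_j^2)\,\avg(1/\pi_j)\big]-1\Big).
\end{equation}

Initially $\pi_j\equiv1$. In each round, Bayes' rule multiplies $\pi_j(\omega)$ by a factor $\rho(\omega)$ whose conditional mean under $\prob_0$ is one. By (G2), this factor lies between $(1-w)^2$ and $(1-w)^{-2}$. A second-order Taylor expansion shows that $\rho(\omega)^2/\rho(\omega')$ has conditional mean at most $1+Cw^2$, for an absolute constant $C$. Hence, $\E_0[\pi_j(\omega)^2/\pi_j(\omega')]\le e^{CTw^2}$ for all $\omega,\omega'$.

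By \eqref{eq:kl}, the average of $\KL(\prob_0\|\prob_s)$ over $s\in\Sigma$ is at most $4(e^{Cc_0^2}-1)\le1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$. Finally, the average of $\prob_0[a_g=s]$ is $1/|\Sigma|\le2/m$.
\end{proof}

\begin{lemma}\label{lem:regret}
If $m\ge64$, then every algorithm has average simple regret $\Omega(\min\{1,\sqrt{km/T}\})$.
\end{lemma}
\begin{proof}
For $a\in\Sigma\setminus\{s_g\}$, the character $\chi_a$ is balanced on $s_g^\perp$. By Hoeffding's inequality, with probability at least $1-me^{-m/8}\ge0.97$, every such $a$ has $\chi_a(\omega)=-1$ for at least $m/4$ gadgets of group $g$. Combine this with Lemma~\ref{lem:info}. With probability at least $1/2$, the returned target gives mean $-w$ to at least $m/4$ outputs of the group. The expected total number of such outputs is thus at least $M/8$.

Under any target the outputs are independent. Raising one mean from $-w$ to $w$ increases the expected reward by $w$ times the probability that the other $M$ inputs of the majority are tied. Pair each tied vector with its negation and use the AM--GM inequality. This shows that the probability of a tie is at least
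\[
\binom{M}{M/2}2^{-M}(1-w^2)^{M/2}\ge\frac1{2\sqrt{2M}} .
\]
Raising the negative means one at a time, we find that the returned target trails $(s_1,\dots,s_k)$ by $\Omega(w\sqrt M)$ in expectation.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We give a gadget for each setting and then choose $k$ and $m$.

\paragraph{Setting I.} The gadget is a star. Its center $o$ is the output, and its leaves $x_e$ are indexed by $e\in\F_2^b$. In the reference CBN, $o$ is a fair coin and each leaf is a child with conditional mean $wo$. Type $\omega$ reverses one edge: $x_\omega$ is a fair coin, and $o$ has conditional mean $wx_\omega$.

Let $\Sigma=\F_2^b\setminus\{0\}$, and let $I_a$ set each $x_e$ to $\chi_a(e)$. This gives (G1). Under any intervention, the likelihood ratio of type $\omega$ to the reference is $(1+wox_\omega)^t$ for some $t\in\{-1,0,1\}$. This gives (G2). The gadget has $O(m)$ vertices.

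A star vertex never has two parents, and the parents of the gates never change. So all instances are Markov equivalent. They also share their observational distribution, since each star has law $2^{-m-1}\prod_e(1+wox_e)$ in every type.

To obtain positivity and faithfulness, perturb the mechanisms of one instance. Almost every choice of mechanisms is strictly positive and faithful \cite{Mee95}, so the perturbation can be arbitrarily small. Let every instance take its mechanisms from the conditionals of the perturbed distribution. These mechanisms vary continuously, because the gates keep their parents and the star laws are strictly positive. For fixed $T$, a small enough perturbation thus preserves Lemma~\ref{lem:regret} up to a factor of two.

\paragraph{Setting II.} Let $b=db'+1$. The output $o$ is adjacent to fair coins $x_{t,e}$, for $t\le d$ and $e\in\F_2^{b'}$. In type $(e_1,\dots,e_d,\sigma)$, the parents of $o$ are $x_{1,e_1},\dots,x_{d,e_d}$, and its conditional mean is $w(-1)^\sigma\prod_tx_{t,e_t}$. The other coins are children that ignore $o$. In the reference, $o$ is a fair coin too, so (G2) holds.

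Let $\Sigma$ consist of the vectors $a=(a^{(1)},\dots,a^{(d)},1)$, and let $I_a$ set $x_{t,e}=\chi_{a^{(t)}}(e)$. Then (G1) holds. All types have the same skeleton, with $O(m^{1/d})$ vertices.

\paragraph{Setting III.} Take coins $u_e$ and $x_e$ for $e\in\F_2^{b-1}$, listed in a fixed order. Two chains of gates compute the prefix products and the suffix products of the $u_e$. The full prefix product is the output. A further gate computes $y_e=x_e\prod_{f\ne e}u_f$ from $x_e$, one prefix, and one suffix. The skeleton also joins $y_e$ to $u_e$.

In the reference, all coins are fair and each edge $u_e\to y_e$ has no effect. Type $(e,\sigma)$ reverses this edge for the index $e$, and gives $u_e$ conditional mean $w(-1)^\sigma y_e$. The graph stays acyclic, since no other parent of $y_e$ descends from $u_e$. Only the mechanism of $u_e$ changes, so (G2) holds.

Let $\Sigma$ consist of the vectors $a=(a',1)$, and let $I_a$ set $x_f=\chi_{a'}(f)$ for all $f$. The output equals $u_ey_ex_e$ and has mean $w(-1)^\sigma\chi_{a'}(e)$, which is (G1). All types have the same skeleton, with $O(m)$ vertices, and every degree in the full network is at most $4$.

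\paragraph{Choice of parameters.} The network has at most $C_3km^{1+\gamma}$ vertices and at most $m^k$ targets, where $\gamma=1$ in Settings I and III, and $\gamma=1/d$ in Setting II. Let $k=\max\{1,\lfloor\log K/\log N\rfloor\}$. Let $m$ be the largest available order with $m\le K$ and $C_3km^{1+\gamma}\le N$, and add isolated vertices to reach $N$.

Then $m^k\le K$. Since $N/k=\Omega(\log N)$, we have $m\ge64$ for large $N$ and $K$. Consecutive available orders differ by a constant factor, so
\[
km=\Omega\Big(\min\big\{K,\ (Nk^{\gamma})^{1/(1+\gamma)}\big\}\Big)=\Omega\Big(\frac{\min\{K,\kappa\}}{\log N}\Big).
\]
Lemma~\ref{lem:regret} now gives the theorem. \qed

\section{Conclusion and Future Work}

This paper determines, up to logarithmic factors and at every horizon, the minimax simple regret of causal bandits of bounded in-degree when the graph is known up to Markov equivalence. For polynomially many targets, about $\sqrt N/\varepsilon^2$ covering experiments suffice, and neither adaptivity nor observational data improves on this in the worst case. For a known skeleton our bounds match once $T\ge N^2/\kappa$, and we do not know whether the term $N/T$ in Theorem~\ref{thm:skel} can be removed. It also remains open to attain Theorem~\ref{thm:main} in polynomial time per target, and to extend it to equivalence classes with unobserved variables.

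\appendix
\section{Missing Proof from Section \ref{sec:main}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
On $[0,1]$ we use the metric
\[
\varrho(a,a')=\max\big\{|\sqrt a-\sqrt{a'}|,\ |\sqrt{1-a}-\sqrt{1-a'}|\big\},
\]
whose balls are intervals. The KL divergence between two Bernoulli laws is at least $\varrho^2$. By the Chernoff bound, the average of $k$ independent copies of a Bernoulli variable is therefore within distance $\eta$ of its mean, except with probability $2e^{-k\eta^2}$.

Fix $i$ and write $p(z)=p_i(1\mid z)$. For a set $R$ of at most $2d$ neighbors of $i$, let $f_R(z)$ be the frequency of $Y_i=1$ among the sweeps with $W_R=z_R$. It estimates $\bar p_R(z)=\E[p(W)\mid W_R=z_R]$. There are $N^{O(1)}$ triples $(i,R,z_R)$. Each is matched by at least $n4^{-d}/2$ sweeps, except with probability $\exp(-n4^{-d}/8)$. Hence, for a suitable $\eta=O(\sqrt{L/T})$, with probability at least $1-1/T$ all triples satisfy
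\[
\varrho(f_R(z),\bar p_R(z))\le\eta.
\]
Assume that this event holds.

Call a set $R$ of at most $d$ neighbors \emph{adequate} if $\varrho(f_R(z),f_{R'}(z))\le2\eta$ for all $z$ and all sets $R'\supseteq R$ of at most $2d$ neighbors. The procedure defines $\hpa(i)$ as the intersection of all adequate sets. The set $\pa(i)$ is adequate, because $\bar p_{R'}=p$ whenever $R'\supseteq\pa(i)$. Thus $\hpa(i)\subseteq\pa(i)$.

If $j\notin\hpa(i)$, some adequate $R$ omits $j$. Taking $R'=R\cup\pa(i)$ gives $\varrho(p(z),f_R(z))\le3\eta$ for all $z$. So flipping $z_j$ moves $p(z)$ by at most $6\eta$. Only $d$ coordinates affect $p$, and hence $\varrho(p(z),p(z'))\le6d\eta$ whenever $z$ and $z'$ agree on $\hpa(i)$. Since $\bar p_{\hpa(i)}(z)$ is an average of such values $p(z')$,
\[
\varrho\big(p(z),f_{\hpa(i)}(z)\big)\le\eta':=(6d+1)\eta .
\]

Set $\lambda=128\eta'^2$, which is at most $1/8$ when $C_1$ is large. Let $q_i(1\mid z)$ be $f_{\hpa(i)}(z)$ clipped to $[\eta'^2,1-\eta'^2]$. Clipping moves a value by at most $\eta'$ in the metric $\varrho$. Therefore, for both values of $b$,
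\[
\big|\sqrt{p_i(b\mid z)}-\sqrt{q_i(b\mid z)}\big|\le2\eta'\le2\sqrt{q_i(b\mid z)} .
\]
This gives $p_i\le9q_i$ and $(p_i-q_i)^2\le64\eta'^2q_i$. Dividing by $q_i$ and summing over $b$ bounds the $\chi^2$ divergence by $\lambda$.
\end{proof}

\end{document}
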